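# Uniform Universality, Taylor Kernels and Stable RKHS Embedding of Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is universal if its reproducing kernel Hilbert space (RKHS) approximates every function in a given target class. On $\mathbb R^d$, the standard notions of uniform approximation are limited to compact sets or to targets that vanish at infinity. The notion of $c_b$-universality was proposed to remove both limitations.

We show that $c_b$-universal kernels exist only on compact metrizable spaces. An unbounded kernel, however, can approximate every uniformly continuous function uniformly on all of $\mathbb R^d$, and we determine exactly which Taylor kernels $\sum_n a_n(x^Ty)^n$ do so. The criterion is a Müntz-type condition that couples the sizes of the coefficients with their positions. It is also equivalent to density in $L^p$ for every probability measure, however heavy its tails. For every Taylor kernel, we then determine the largest Wasserstein distance compatible with a given maximum mean discrepancy, up to constants that depend only on $d$.

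## 1. Introduction

Kernel methods put an RKHS $\mathcal H$, with kernel $k$ on a space $X$, to two uses. In regression and classification, it supplies the functions that approximate an unknown target. In testing and estimation, it represents probability measures through the embedding

$$\mathbb P\mapsto\int_X k(\cdot,x)\,d\mathbb P(x).\tag{1}$$

Sriperumbudur, Fukumizu and Lanckriet (2010) showed that these uses are dual: $\mathcal H$ is dense in a target space exactly when a suitable extension of (1) is injective. They applied this to translation invariant and radial kernels on the whole of $\mathbb R^d$. They also considered the *Taylor kernels*

$$k(x,y)=\sum_{n\ge0}a_n(x^Ty)^n,\qquad a_n\ge0,\quad a_n^{1/n}\to0,\quad x,y\in\mathbb R^d,\tag{2}$$

such as $\exp(x^Ty)$. These are unbounded, and were treated on compact sets only.

We ask what the RKHS of (2) can approximate *uniformly on the whole space*. One might expect very little, since it is built from monomials, and a nonconstant polynomial is infinitely far from every bounded function. In fact it can approximate more than the RKHS of any bounded kernel. Section 1.1 describes when this happens, and Section 1.2 gives the consequence for (1).

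### 1.1 Contribution 1: Taylor kernels that are universal on the whole space

**$c_b$-universality:** Sriperumbudur et al. (2010) call a bounded continuous kernel *$c_b$-universal* if $\mathcal H$ is uniformly dense in the bounded continuous functions. They characterized this through finitely additive set functions and left its analysis open. Proposition 3 shows, by a short argument, that the notion is empty on non-compact completely regular spaces. On $\mathbb R^d$, it remains empty if unbounded kernels are admitted.

**$u$-universality:** We call $k$ *$u$-universal* if every uniformly continuous function on $\mathbb R^d$ is a uniform limit of functions in $\mathcal H$. Let $S_0$ and $S_1$ be the sets of even and of odd $n\ge1$ with $a_n>0$. On compact sets, the sizes of the coefficients play no role: (2) is universal on every compact set exactly when $a_0>0$ and $\sum1/n$ diverges over both $S_0$ and $S_1$ (Dahmen and Micchelli, 1987). On the whole space, sizes and positions trade off against each other. Define

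$$\ell_\Lambda(t):=\sum_{\lambda\in\Lambda,\ \lambda\le t}\frac2\lambda,\qquad \rho_j:=\inf_{\Lambda}\ \limsup_{n\in\Lambda}\ a_n^{-1/(2n)}e^{-\ell_\Lambda(n)},\qquad\rho:=\max(\rho_0,\rho_1),\tag{3}$$

where $\Lambda$ ranges over the infinite subsets of $S_j$ and $\inf\emptyset=\infty$. Theorem 6 shows that

$$k\text{ is }u\text{-universal}\iff a_0>0\text{ and }\rho=0.$$

No regularity of $(a_n)$ is assumed. For example, $a_n=(n!)^{-\beta}$ gives a $u$-universal kernel exactly when $\beta<2$.

**Unbounded kernels:** The closest work on kernels is by Cribeiro-Ramallo, Kalinke and Szabó (2026). They relate the characteristic property and $L_p$-universality for unbounded kernels. They show that the RKHS of the exponential kernel is dense in $L^p(\mathbb P)$ for those $\mathbb P$ with $\int k(x,x)^{p/2}d\mathbb P<\infty$. Theorem 6 removes this restriction on $\mathbb P$, and identifies all Taylor kernels for which it can be removed. McCarty (2025) approximates bounded uniformly continuous functions by replacing the Hilbert space embedding with one into trace-class operators. Our results achieve this within an RKHS.

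**Gap series:** Uniform approximation on the line by entire functions of restricted growth goes back to Bernstein (see Arakelian, 1982). Macintyre (1952) showed that a nonconstant entire function with exponents in $\Lambda$ can be bounded on a ray exactly when $\sum_\Lambda1/\lambda=\infty$. Anderson and Binmore (1971) and Deng (1994) solved this existence problem under a restriction on the maximum modulus. The quantity $\ell_\Lambda$ also governs the closure theorems of Fuchs (1946) and Malliavin (1955), and the Müntz–Jackson theorem of Newman (1965).

From this literature we borrow Fuchs's infinite product and the contour integrals built on it. Our problem differs in that each coefficient has its own arbitrary constraint, and in that we need approximation of all targets, with matching upper and lower bounds.

### 1.2 Contribution 2: The sharp relation between MMD and the Wasserstein distance

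The maximum mean discrepancy (MMD) $\gamma_k$ is the distance induced by (1). Much is known about when it metrizes weak convergence (Simon-Gabriel et al., 2023). There are also bounds on the Wasserstein distance $W$ in terms of $\gamma_k$, for measures restricted by moment or smoothness bounds (Vayer and Gribonval, 2023; Modeste and Dombry, 2024). We impose no such bounds. With $\Lambda$ as in (3), put

$$\Omega_j(\varepsilon):=\inf_\Lambda\ \sup_{n\in\Lambda}\Big(\frac{\varepsilon}{\sqrt{a_n}}\Big)^{1/n}e^{-\ell_\Lambda(n)},\qquad\Omega:=\max(\Omega_0,\Omega_1).\tag{4}$$

Theorem 10 states that, for every Taylor kernel and every $\varepsilon>0$,

$$c\,\Omega(\varepsilon)\le\sup\{W(\mathbb P,\mathbb Q):\gamma_k(\mathbb P,\mathbb Q)\le\varepsilon\}\le C\,\Omega(\varepsilon),$$

where $c$ and $C$ depend only on $d$.

The closest result is that of Rigollet and Weed (2019, Theorem 4). For measures on $\mathbb R$ with everywhere finite moment generating functions, it gives $W\le C\sup_n\Delta_n^{1/n}/n$, where $\Delta_n$ is the absolute difference of the $n$th moments. This corresponds to taking for $\Lambda$ all even or all odd integers, and it says nothing if even one moment is uncontrolled. Corollary 12 allows moments to be omitted and is sharp for each sequence of tolerances separately.

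Our two contributions are therefore:

(a) a necessary and sufficient condition for a Taylor kernel to be universal on all of $\mathbb R^d$;

(b) the modulus of continuity of the inverse of (1), up to constants, for every Taylor kernel.

Table 1 collects the results. Section 2 fixes notation, and Appendix A contains three lemmas from complex analysis.

| | Worst uniform error for 1-Lipschitz targets | Dense in every $L^p(\mathbb P)$ | Largest $W$ given $\gamma_k\le\varepsilon$ | Example |
|---|---|---|---|---|
| $\rho=0$ | $0$ | yes | tends to $0$ with $\varepsilon$ | $a_n=1/n!$ |
| $0<\rho<\infty$ | comparable to $\rho$ | no | finite, with limit comparable to $\rho$ | $a_n=1/n!^2$ |
| $\rho=\infty$ | $\infty$ | no | $\infty$ | $a_n=1/n!^3$ |

*Table 1: The three regimes for Taylor kernels with $a_0>0$ (Theorems 6 and 10).*

## 2. Definitions & Notation

We write $\|\cdot\|_u$ for the uniform norm, $|x|$ for the Euclidean norm and $\mathrm{Lip}(f)$ for the Lipschitz constant. $C_b$ is the space of bounded continuous functions, and $C_0$ is the subspace of those vanishing at infinity. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. $\Pi$ is the Cauchy distribution on $\mathbb R^d$, with density proportional to $(1+|x|^2)^{-(d+1)/2}$.

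**Sets of exponents:** Let $\mathbb N=\{1,2,\dots\}$, and let $I_0$ and $I_1$ be its even and odd elements. Comparison with an integral gives

$$\ell_\Lambda(t)\le2+\log t\qquad(\Lambda\subset I_j,\ t\ge1).\tag{5}$$

For any positive sequence $(b_n)$, the quantity $\sup_n\varepsilon^{1/n}b_n$ decreases to $\limsup_n b_n$ as $\varepsilon\downarrow0$, and it is finite exactly when that limit is finite. Hence

$$\Omega_j(\varepsilon)\downarrow\rho_j\ \text{ as }\varepsilon\downarrow0,\qquad\Omega_j(\varepsilon)<\infty\iff\rho_j<\infty.\tag{6}$$

**The RKHS of a Taylor kernel:** For a homogeneous polynomial $p$ of degree $n$, let $[p]$ be the least Euclidean norm of a tensor $T$ with $p(x)=\langle T,x^{\otimes n}\rangle$. Then

$$|p(x)|\le[p]\,|x|^n,\qquad[pq]\le[p][q],\qquad[\,|x|^2]\le\sqrt d.$$

The map $x\mapsto(\sqrt{a_n}\,x^{\otimes n})_{n\ge0}$ is a feature map for (2). Consequently (Steinwart and Christmann, 2008, Theorem 4.21), $\mathcal H$ consists of the series $f=\sum_{n\ge0}p_n$ in which $p_n$ is homogeneous of degree $n$, $p_n=0$ whenever $a_n=0$, and

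$$\|f\|_{\mathcal H}^2=\sum_{a_n>0}[p_n]^2/a_n<\infty.$$

These series converge locally uniformly.

**Probability metrics:** For Borel probability measures that integrate $\sqrt{k(x,x)}$, let

$$\gamma_k(\mathbb P,\mathbb Q):=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d(\mathbb P-\mathbb Q).$$

The Wasserstein distance $W$ is the same supremum over bounded $f$ with $\mathrm{Lip}(f)\le1$. The Dudley metric $d_{BL}$ is the supremum over $f$ with $\|f\|_u+\mathrm{Lip}(f)\le1$.

## 3. Characterization of $u$-Universal Taylor Kernels

We first explain why uniformly continuous targets and unbounded kernels are the right setting. Section 3.1 proves the characterization, and Sections 3.2 and 3.3 give complements and examples.

**Definition 1 ($c_b$-universal).** A bounded, jointly continuous kernel on a topological space $X$ is *$c_b$-universal* if $\mathcal H$ is dense in $(C_b(X),\|\cdot\|_u)$.

**Definition 2 ($u$-universal).** A continuous kernel on $\mathbb R^d$ is *$u$-universal* if $\inf_{g\in\mathcal H}\|f-g\|_u=0$ for every uniformly continuous $f:\mathbb R^d\to\mathbb R$, bounded or not.

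For compact $X$, part (a) below is due to Steinwart and Ziegel (2021). McCarty (2025) uses weak compactness in a related way, to show that MMD is incomplete.

**Proposition 3.** *Let $\overline{\mathcal H}$ denote the set of uniform limits of functions in $\mathcal H$.*

*(a) A completely regular Hausdorff space carries a $c_b$-universal kernel if and only if it is compact and metrizable.*

*(b) No continuous kernel on $\mathbb R^d$, bounded or not, satisfies $C_b(\mathbb R^d)\subset\overline{\mathcal H}$.*

*(c) For a bounded kernel on $\mathbb R^d$, some bounded Lipschitz function lies outside $\overline{\mathcal H}$.*

**Proof.** Let $d_k(x,y)=\|k(\cdot,x)-k(\cdot,y)\|_{\mathcal H}$. The following two facts hold for functions in $\mathcal H$ and pass to uniform limits.

(i) If $d_k(x_n,y_n)\to0$, then $f(x_n)-f(y_n)\to0$ for all $f\in\overline{\mathcal H}$.

(ii) If $k$ is bounded, every sequence has a subsequence along which $k(\cdot,x_n)$ converges weakly. Along it, $f(x_n)$ converges for all $f\in\overline{\mathcal H}$.

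(a) Let $k$ be $c_b$-universal. The pseudometric $d_k$ is continuous, and by (i) every $f\in C_b(X)$ is $d_k$-continuous. Since $C_b(X)$ separates points and generates the topology, $d_k$ metrizes $X$. If $X$ is not compact, take a sequence of distinct points with no accumulation point and pass to a subsequence as in (ii). Tietze's theorem gives $f\in C_b(X)$ with $f(x_n)=(-1)^n$, a contradiction. Conversely, on a compact metrizable space use $\sum_n2^{-n}f_n(x)f_n(y)$, with $(f_n)$ dense in the unit ball of $C(X)$.

(b) Take $x_n=ne_1$, and choose $y_n$ with $0<|x_n-y_n|<1/3$ and $d_k(x_n,y_n)<1/n$. Some $f\in C_b$ has $f(x_n)=0$ and $f(y_n)=1$ for all $n$. By (i), it is not in $\overline{\mathcal H}$.

(c) Apply (ii) to $x_n=ne_1$, and take a bounded Lipschitz function that alternates between $\pm1$ along the subsequence. ∎

### 3.1 Main results

From now on, $k$ is a Taylor kernel. The characterization rests on two propositions, one for scales $r$ above $\Omega(\varepsilon)$ and one for scales below it. In the first, we smooth the target and then remove each unwanted Taylor term by subtracting a uniformly small function.

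**Proposition 4 (Approximation).** *Let $\Omega(\varepsilon)<r<\infty$ and $\mathrm{Lip}(f)\le1$. There exist $b\in\mathbb R$ and $g\in\mathcal H$ with*

$$\|f-b-g\|_u\le Cr,\qquad\|g\|_{\mathcal H}\le Cr/\varepsilon.$$

*If $f\in C_0$, they can be chosen so that $b+g\in C_0$.*

**Proof.** By (4), there are infinite sets $\Lambda_j\subset S_j$ such that

$$e^{-n\ell(n)}\le r^n\sqrt{a_n}/\varepsilon\qquad(n\in\Lambda:=\Lambda_0\cup\Lambda_1).\tag{7}$$

Here and below, $\ell(n):=\ell_{\Lambda_j}(n)$ for $n\in I_j$. Since $a_n^{1/n}\to0$, (7) forces $\sum_{\Lambda_j}1/\lambda=\infty$ for both $j$. Set

$$R:=\frac1{2e^5d^{1/4}r},\qquad\tau:=\frac R{2e^8\sqrt d},$$

so that $1/\tau=Cr$.

*Step 1: Smoothing.* Fix a real Schwartz function $\eta$ with $\int\eta=1$ whose Fourier transform is supported in the unit ball. Let $f_\tau(x)=\int f(x-y/\tau)\eta(y)\,dy$. Then $\|f-f_\tau\|_u\le Cr$.

Place one derivative on $f$ and the others on $\eta$. Bernstein's inequality $\|\partial^\nu\eta\|_{L^1}\le\|\eta\|_{L^1}$ then gives $\|\partial^\nu f_\tau\|_u\le C\tau^{|\nu|-1}$ for all $|\nu|\ge1$. Thus $f_\tau$ equals its Taylor series $f_\tau(0)+\sum_{m\ge1}p_m$ everywhere, and

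$$[p_m]\le Cr\,(\sqrt d\,\tau)^m/m!.$$

By (5), $e^{m\ell(m)}\le e^{2m}m^m\le e^{3m}m!$. Therefore

$$[p_m]\,R^{-m}e^{m(\ell(m)+5)}\le Cr\,2^{-m}\qquad(m\ge1).\tag{8}$$

For $n\in\Lambda$, (7), (8) and $R\le1/r$ give

$$\|p_n\|_{\mathcal H}\le Cr\,2^{-n}/\varepsilon.\tag{9}$$

*Step 2: Removing the degrees outside $\Lambda$.* Let $m\in I_j\setminus\Lambda_j$ and $\Gamma=\{m\}\cup\{n\in\Lambda_j:n>m\}$. For $n\in\Gamma$ we have $\ell_\Gamma(n)=\ell(n)-\ell(m)+2/m$. With $h_\Gamma$ from Lemma 14, put

$$h_m(t):=h_\Gamma\big(e^{2/m-\ell(m)}t\big)=\sum_{n\in\Gamma}c_{mn}t^n.$$

Then $|h_m|\le1$ on $[0,\infty)$, $h_m(t)\to0$ as $t\to+\infty$, and

$$e^{-5n}\le|c_{mn}|\,e^{n\ell(n)}\le e^{5n}\qquad(n\in\Gamma).\tag{10}$$

Define

$$q_m(x):=\frac{p_m(x)\,h_m(R|x|)}{c_{mm}(R|x|)^m}=p_m(x)+\sum_{n\in\Lambda_j,\ n>m}q_{mn}(x),\qquad q_{mn}(x):=\frac{c_{mn}}{c_{mm}}(R|x|)^{n-m}p_m(x).$$

Because $n-m$ is even, $q_{mn}$ is a homogeneous polynomial of degree $n$. By (8) and (10), $q_m\in C_0$ and

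$$\|q_m\|_u\le Cr\,2^{-m},\qquad[q_{mn}]\le Cr\,2^{-m}(e^5d^{1/4}R)^ne^{-n\ell(n)}.$$

Since $e^5d^{1/4}R=1/(2r)$, (7) gives

$$\|q_{mn}\|_{\mathcal H}\le Cr\,2^{-m-n}/\varepsilon.\tag{11}$$

*Step 3: Summation.* By (9) and (11), the series

$$g:=\sum_{n\in\Lambda}p_n-\sum_{m\in\mathbb N\setminus\Lambda}\sum_nq_{mn}$$

converges absolutely in $\mathcal H$, and so also at every point, with $\|g\|_{\mathcal H}\le Cr/\varepsilon$. For $b=f_\tau(0)$ we have

$$b+g=f_\tau-\sum_{m\in\mathbb N\setminus\Lambda}q_m.$$

The last sum converges in $C_0$ and has uniform norm at most $Cr$. Finally, $f_\tau\in C_0$ whenever $f\in C_0$. ∎

The second proposition selects exponents greedily. It uses the measures $\mu_\Gamma$ of Lemma 15, which annihilate the degrees in $\Gamma$ while staying uniformly away from zero.

**Proposition 5 (Nearly annihilating measures).** *Let $0<r<\Omega_j(\varepsilon)$ and $s=r/(2e^2)$. There is a finite set $\Gamma\subset S_j$, containing every $n\in S_j$ with $\sqrt{a_n}\,r^n\ge\varepsilon$, such that*

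$$\Big|\int f(sx)\,d\mu_\Gamma(x)\Big|\le\varepsilon\|f\|_{\mathcal H}\qquad(f\in\mathcal H).$$

**Proof.** Run through $S_j$ in increasing order, and put $n$ into $\Gamma$ exactly when

$$\sqrt{a_n}\,r^ne^{n\ell_\Gamma(n-1)}\ge\varepsilon.$$

This test involves only the elements already chosen. If $\Gamma$ were infinite, it would be admissible in (4) and would give $\Omega_j(\varepsilon)\le r$. So $\Gamma$ is finite. A rejected $n$ has $\ell_\Gamma(n)=\ell_\Gamma(n-1)$, and hence

$$\sqrt{a_n}\,r^ne^{n\ell_\Gamma(n)}<\varepsilon\qquad(n\in S_j\setminus\Gamma).\tag{12}$$

Since $\mu_\Gamma$ has compact support, we may integrate $f(sx)=\sum s^np_n(x)$ term by term. By Lemma 15(a), the constant term, the terms of the other parity and the terms with $n\in\Gamma$ contribute zero. For $n\in S_j\setminus\Gamma$, Lemmas 15(a) and 13(a) and (12) bound the contribution by

$$s^ne^{n(\ell_\Gamma(n)+2)}\sqrt{a_n}\,\|f\|_{\mathcal H}\le2^{-n}\varepsilon\|f\|_{\mathcal H}.$$

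Summing over $n$ gives the claim. ∎

**Theorem 6 (Characterization of $u$-universal Taylor kernels).** *Let $k$ be as in (2), with $a_0>0$. The following are equivalent.*

*(a) $\rho=0$.*

*(b) $k$ is $u$-universal.*

*(c) $\mathcal H\cap C_0(\mathbb R^d)$ is dense in $C_0(\mathbb R^d)$.*

*(d) $\mathcal H\cap L^p(\mathbb P)$ is dense in $L^p(\mathbb P)$ for every Borel probability measure $\mathbb P$ and every $1\le p<\infty$.*

*(e) $\mathcal H\cap L^1(\Pi)$ is dense in $L^1(\Pi)$.*

*Moreover, whatever the value of $\rho\in[0,\infty]$,*

$$c\rho\le\sup_{\mathrm{Lip}(f)\le1}\ \inf_{g\in\mathcal H}\|f-g\|_u\le C\rho.\tag{13}$$

**Proof.** Since $a_0>0$, the constants belong to $\mathcal H$. If $r>\rho$, then $r>\Omega(\varepsilon)$ for some $\varepsilon$, by (6). Proposition 4 therefore gives the upper bound in (13).

By mollification, every uniformly continuous function is a uniform limit of Lipschitz functions, and every function in $C_0$ is a uniform limit of Lipschitz functions in $C_0$. So Proposition 4 shows that (a) implies (b) and (c). Each of (b) and (c) implies (d), because compactly supported continuous functions are dense in $L^p(\mathbb P)$. Clearly (d) implies (e).

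It remains to prove (e) $\Rightarrow$ (a) and the lower bound in (13). Suppose $0<r<\rho_j$, and let $s=r/(2e^2)$. By (6), Proposition 5 applies with $\varepsilon=1/N$ for every $N$. It gives finite sets $\Gamma_N\subset S_j$, and each element of $S_j$ lies in $\Gamma_N$ for all large $N$. By Lemma 15(c), the densities $d\mu_{\Gamma_N}/d\Pi$ converge almost everywhere to a function $\xi$ with $|\xi|\le1$. Define

$$L(f):=\int f(sx)\,\xi(x)\,d\Pi(x).$$

A dilate of $\Pi$ has bounded density with respect to $\Pi$, so $L$ is continuous on $L^1(\Pi)$. By dominated convergence,

$$L(f)=\lim_{N\to\infty}\int f(sx)\,d\mu_{\Gamma_N}(x)\qquad(f\in L^1(\Pi)).$$

Proposition 5 now shows that $L$ vanishes on $\mathcal H\cap L^1(\Pi)$, while Lemma 15(b) gives $|L(\psi(\cdot/s))|\ge1$. Hence (e) fails.

Any $g\in\mathcal H$ at finite uniform distance from $\psi(\cdot/s)$ is bounded, so $L(g)=0$ and $\|\psi(\cdot/s)-g\|_u\ge1$. Since $\mathrm{Lip}(\psi(\cdot/s))\le C/r$, the supremum in (13) is at least $cr$. Let $r\uparrow\rho_j$. ∎

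**Remark 7.** (a) The assumption $a_0>0$ is necessary for (b)–(d), since otherwise every function in $\mathcal H$ vanishes at the origin.

(b) The criterion does not depend on $d$. By (e), a single distribution detects every failure of it.

(c) If all $a_n>0$ and $(n!^2a_n)^{1/n}\to\infty$, one can take $\Lambda=\mathbb N$ in Proposition 4. Step 2 is then empty, and (a) $\Rightarrow$ (b) reduces to Bernstein's approximation by band-limited functions.

### 3.2 Bounded functions in the RKHS

The numbers $\rho_j$ also decide whether a Liouville theorem holds in $\mathcal H$. The next result is a coefficientwise counterpart of the existence theorems of Macintyre and of Anderson and Binmore.

**Proposition 8.** *$\mathcal H$ contains a nonconstant bounded function if and only if $\min(\rho_0,\rho_1)<\infty$.*

**Proof.** ($\Leftarrow$) If $\rho_j<\infty$, then $\Omega_j(1)<\infty$. So there are $r$ and an infinite $\Lambda\subset S_j$ with $e^{-n\ell_\Lambda(n)}\le r^n\sqrt{a_n}$ on $\Lambda$, and as before $\sum_\Lambda1/\lambda=\infty$. By Lemma 14, $x\mapsto h_\Lambda(x_1/(2e^5r))$ is a nonconstant element of $\mathcal H$. It is bounded because $h_\Lambda$ is even or odd.

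($\Rightarrow$) Let $\rho_0=\rho_1=\infty$, and let $f\in\mathcal H$ be bounded. Its restriction to any line through the origin lies in the RKHS with the same coefficients and $d=1$. So assume that $d=1$ and $f(t)=\sum b_nt^n$.

Fix $m\in I_j$. The kernel obtained by replacing $a_m$ with $0$ still has $\Omega_j(1)=\infty$, and its RKHS contains $f-b_mt^m$ with norm at most $\|f\|_{\mathcal H}$. For every $s>0$, Proposition 5 and Lemma 15(a) therefore give a finite set $\Gamma\not\ni m$ with

$$|b_m|\,s^m\,w(m)\,|G_\Gamma(m)|\le\|f\|_{\mathcal H}+\|f\|_u.$$

By Lemma 13(b), $|G_\Gamma(m)|\ge e^{-5m}$. Letting $s\to\infty$ gives $b_m=0$. ∎

### 3.3 Kernels with regular coefficients

For regular coefficients, the infimum in (4) can be evaluated.

**Proposition 9.** *Suppose that $S_j$ is infinite, $a_n^{1/n}$ is non-increasing on $S_j$, and $\varepsilon\le1$. Then the infimum defining $\Omega_j(\varepsilon)$ is attained at $\Lambda=S_j$.*

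**Proof.** Given an infinite $\Lambda\subset S_j$ and $N\in S_j$, let $n$ be the least element of $\Lambda$ with $n\ge N$. Then $(\varepsilon/\sqrt{a_n})^{1/n}\ge(\varepsilon/\sqrt{a_N})^{1/N}$ and $\ell_\Lambda(n)=\ell_\Lambda(N-1)+2/n\le\ell_{S_j}(N)$. ∎

**Example 1.** Let $S\subset\mathbb N$ be a periodic set containing a proportion $\alpha_j>0$ of $I_j$, and let $\alpha=\min(\alpha_0,\alpha_1)$ and $\beta>0$. Take $a_0=1$, $a_n=(n!)^{-\beta}$ for $n\in S$, and $a_n=0$ otherwise. All these kernels are universal on every compact set.

Here $\ell_{S_j}(n)=\alpha_j\log n+O(1)$, so Proposition 9 gives $\Omega_j(\varepsilon)\asymp\sup_{n\in S_j}\varepsilon^{1/n}n^{\beta/2-\alpha_j}$, with constants depending on $S$ and $\beta$. As $\varepsilon\to0$,

$$\Omega(\varepsilon)\asymp\big(\log(1/\varepsilon)\big)^{-(\alpha-\beta/2)}\ \text{ if }\beta\le2\alpha,\qquad\Omega(\varepsilon)=\infty\ \text{ if }\beta>2\alpha.\tag{14}$$

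Thus $k$ is $u$-universal exactly when $\beta<2\alpha$. In particular:

1. The exponential kernel is $u$-universal, and remains so when the degrees $3,6,9,\dots$ are deleted.
2. If only the degrees $0,3,6,\dots$ of the exponential kernel are kept, every bounded function in $\mathcal H$ is constant.

**Example 2.** Let $a_n=1/n!$ for $n\equiv0,1\pmod4$. If the other coefficients vanish, then $0<\rho<\infty$ by (14). Suppose instead that they are positive, however small. Take

$$\Lambda=\{n\in I_j:n\le N\text{ or }n\equiv j\ (\mathrm{mod}\ 4)\}.$$

Then $\ell_\Lambda(n)=\frac12\log n+\frac12\log N+O(1)$ for $n\ge N$, so $\rho_j=O(N^{-1/2})$ for every $N$. The kernel is therefore $u$-universal. When the added coefficients are very small, the choice $\Lambda=S_j$ gives $\infty$ in (3), so the infimum cannot be dropped in general.

## 4. MMD and $u$-Universality

For bounded kernels, universality corresponds to injectivity of the embedding. For Taylor kernels, we now show that $u$-universality corresponds to uniform continuity of its inverse. Let

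$$\omega_k(\varepsilon):=\sup\{W(\mathbb P,\mathbb Q):\gamma_k(\mathbb P,\mathbb Q)\le\varepsilon\},$$

where the supremum runs over all pairs for which $\gamma_k$ is defined.

### 4.1 Main results

**Theorem 10 (Modulus of the inverse embedding).** *For every Taylor kernel on $\mathbb R^d$ and every $\varepsilon>0$,*

$$c\,\Omega(\varepsilon)\le\omega_k(\varepsilon)\le C\,\Omega(\varepsilon).$$

*The same holds with $d_{BL}$ in place of $W$ and $\min(1,\Omega)$ in place of $\Omega$. The lower bounds already hold for compactly supported measures. In particular, if $a_0>0$, then $k$ is $u$-universal if and only if $\omega_k(\varepsilon)\to0$ as $\varepsilon\to0$.*

**Proof.** Let $r>\Omega(\varepsilon)$ and $\gamma_k(\mathbb P,\mathbb Q)\le\varepsilon$. For a bounded $f$ with $\mathrm{Lip}(f)\le1$, take $b$ and $g$ from Proposition 4. Then

$$\int f\,d(\mathbb P-\mathbb Q)\le2\|f-b-g\|_u+\varepsilon\|g\|_{\mathcal H}\le Cr.$$

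Since $d_{BL}\le\min(2,W)$, both upper bounds follow.

Now let $0<r<\Omega_j(\varepsilon)$, and take $s$ and $\Gamma$ from Proposition 5. The image $\mu$ of $\mu_\Gamma$ under $x\mapsto sx$ has compact support, total mass zero and total variation at most one. Adding the same multiple of $\delta_0$ to $\mu^+$ and $\mu^-$ gives probability measures with $\mathbb P-\mathbb Q=\mu$.

By Proposition 5, $\gamma_k(\mathbb P,\mathbb Q)\le\varepsilon$. By Lemma 15(b), $|\int\psi(x/s)\,d\mu(x)|\ge1$. This test function is bounded by $C$ and has Lipschitz constant at most $C/r$. Hence $W(\mathbb P,\mathbb Q)\ge cr$ and $d_{BL}(\mathbb P,\mathbb Q)\ge c\min(1,r)$. Let $r\uparrow\Omega_j(\varepsilon)$.

The last assertion follows from (6) and Theorem 6. ∎

**Remark 11.** (a) By (14), the exponential kernel has $\omega_k(\varepsilon)\asymp(\log(1/\varepsilon))^{-1/2}$ as $\varepsilon\to0$, in every dimension. Deleting the degrees $3,6,9,\dots$ changes the exponent to $-1/6$. Every bounded kernel has $\omega_k\equiv\infty$, as one sees by comparing $\delta_0$ with $(1-t)\delta_0+t\delta_x$ for small $t$ and large $|x|$.

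(b) The condition $\rho=0$ is strictly stronger than injectivity of (1). For $a_n=1/n!^2$ we have $k(x,x)\ge\cosh|x|$. Every measure in the domain of (1) then has an exponential moment and is determined by its moments. Since $\mathcal H$ contains all polynomials, (1) is injective. Yet $\rho>0$ by (14).

### 4.2 Moment matching with arbitrary tolerances

For compactly supported $\mathbb P$ and $\mathbb Q$, let $\Delta_n$ be the Euclidean norm of the tensor $\int x^{\otimes n}d(\mathbb P-\mathbb Q)$. Then $\gamma_k^2=\sum_{n\ge1}a_n\Delta_n^2$, and Theorem 10 takes a form that does not mention kernels.

**Corollary 12.** *Let $t_n\in(0,\infty]$ satisfy $t_n^{1/n}\to\infty$. The supremum of $W(\mathbb P,\mathbb Q)$ over compactly supported pairs with $\Delta_n\le t_n$ for all $n\ge1$ lies between $cM$ and $CM$, where*

$$M:=\max_{j=0,1}\ \inf_{\substack{\Lambda\subset I_j\\ \Lambda\text{ infinite}}}\ \sup_{n\in\Lambda}\ t_n^{1/n}e^{-\ell_\Lambda(n)}.$$

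**Proof.** For $a_n=t_n^{-2}$ we have $\Omega(1)=M$, and $\gamma_k\le1$ implies $\Delta_n\le t_n$ for all $n$. This gives the lower bound. For $a_n=4^{-n}t_n^{-2}$ we have $\Omega(1)=2M$, and the constraints imply $\gamma_k\le1$. This gives the upper bound. ∎

Taking $\Lambda=I_j$ recovers the factor $1/n$ of Rigollet and Weed, now in any dimension. If nothing is known about the moments of order divisible by $3$, one still has

$$W(\mathbb P,\mathbb Q)\le C\sup_{3\nmid n}\frac{\Delta_n^{1/n}}{n^{2/3}},$$

and the lower bound shows that the exponent $2/3$ cannot be increased.

## 5. Conclusions & Discussion

No continuous kernel on $\mathbb R^d$ approximates all bounded continuous functions uniformly, and no bounded kernel approximates all uniformly continuous ones. Taylor kernels can reach the latter class, and the single number $\rho$ decides when. Up to constants, it equals both the worst uniform error for $1$-Lipschitz targets and the largest Wasserstein distance that persists as the MMD tends to zero.

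We have not optimized the dependence of the constants on $d$, nor treated Wasserstein distances of order greater than one. When $0<\rho<\infty$, (13) measures how far $\mathcal H$ is from the Lipschitz functions, but it does not describe the uniform closure of $\mathcal H$.

## Appendix A. Supplementary Results

For $\Gamma\subset\mathbb N$, consider the product of Fuchs (1946),

$$G_\Gamma(z):=\prod_{\lambda\in\Gamma}\frac{\lambda-z}{\lambda+z}\,e^{2z/\lambda}.$$

The factors with $\lambda\ge2|z|$ are $1+O(|z|^3/\lambda^3)$. So $G_\Gamma$ is meromorphic, with simple zeros at $\Gamma$ and simple poles at $-\Gamma$. It has modulus one on the imaginary axis and satisfies $G_\Gamma(-z)=1/G_\Gamma(z)$.

The next two lemmas are classical in substance (Fuchs, 1946; Macintyre, 1952). We prove them because we need constants independent of $\Gamma$.

**Lemma 13.** *Let $z=u+iv$ with $u\ge0$.*

*(a) $|G_\Gamma(z)|\le e^{u(\ell_\Gamma(|z|)+2)}$.*

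*(b) If $2u\in\mathbb N$ and $u\notin\Gamma$, then $|G_\Gamma(z)|\ge e^{u(\ell_\Gamma(u)-5)}$.*

*(c) For each $U>0$, $1/G_\Gamma$ is bounded on $\{0\le u\le U,\ |v|\ge2U\}$.*

**Proof.** We may assume $z\notin\Gamma\cup\{0\}$. Put $\sigma_\lambda=2\lambda u/(\lambda^2+|z|^2)$. Since $|\lambda-z|^2/|\lambda+z|^2=(1-\sigma_\lambda)/(1+\sigma_\lambda)$, we have $\log|G_\Gamma(z)|=uA-B$, where

$$A=\sum_{\lambda\in\Gamma}\frac{2|z|^2}{\lambda(\lambda^2+|z|^2)}\ge0,\qquad B=\sum_{\lambda\in\Gamma}(\operatorname{artanh}\sigma_\lambda-\sigma_\lambda)\ge0.$$

A term of $A$ with $\lambda\le|z|$ lies between $2/\lambda-1/|z|$ and $2/\lambda$. Among the terms with $\lambda>|z|$, the first is at most $1$, and the others sum to at most $\int_{|z|}^\infty2|z|^2t^{-3}dt=1$. Thus

$$\ell_\Gamma(|z|)-1\le A\le\ell_\Gamma(|z|)+2,$$

which proves (a).

For (b), the inequality $|z|\ge u$ gives $B\le\sum_{\lambda\in\Gamma}\varphi(\lambda/u)$, where

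$$\varphi(t)=\log\Big|\frac{1+t}{1-t}\Big|-\frac{2t}{1+t^2}.$$

This function is nonnegative, increases on $(0,1)$ and decreases on $(1,\infty)$. Its antiderivative $(1+t)\log(1+t)-(t-1)\log|t-1|-\log(1+t^2)$ shows that $\int_0^\infty\varphi=2$. With $q=2u\in\mathbb N$,

$$B\le\sum_{l\in\mathbb N,\ l\ne q}\varphi(l/q)\le q\int_0^\infty\varphi=4u.$$

Together with $A\ge\ell_\Gamma(u)-1$, this proves (b).

In (c) we have $\sigma_\lambda\le u/|z|\le1/2$, so $B\le\sum\sigma_\lambda^2\le4U^2\sum\lambda^{-2}$. ∎

**Lemma 14 (Bounded gap series).** *Suppose $\sum_{\lambda\in\Gamma}1/\lambda=\infty$. There is an entire function $h_\Gamma(t)=\sum_{n\in\Gamma}c_nt^n$ with real coefficients such that $|h_\Gamma|\le1$ on $[0,\infty)$, $h_\Gamma(t)\to0$ as $t\to+\infty$, and*

$$e^{-5n}\le|c_n|\,e^{n\ell_\Gamma(n)}\le e^{5n}\qquad(n\in\Gamma).$$

**Proof.** For $t>0$, set

$$h_\Gamma(t)=\frac1{\pi i}\int_{\operatorname{Re}z=0}\frac{t^z\,dz}{(1+z)^2G_\Gamma(z)}.$$

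Then $|h_\Gamma|\le1$, and $h_\Gamma(t)\to0$ by the Riemann–Lebesgue lemma. Lemma 13(c) lets us move the line of integration to $\operatorname{Re}z=N+\frac12$. By Lemma 13(b), the new integral contributes at most $(te^{5-\ell_\Gamma(N)})^{N+1/2}$, which tends to zero as $N\to\infty$. The residue theorem gives the series, with

$$c_n=\frac{-2}{(1+n)^2G_\Gamma'(n)}=\frac{4n}{(1+n)^2}\cdot\frac1{e^2\,G_{\Gamma\setminus\{n\}}(n)}.$$

The first factor lies in $[e^{-n},1]$. Since $n\ell_{\Gamma\setminus\{n\}}(n)=n\ell_\Gamma(n)-2$, Lemma 13(a) and (b) give

$$e^{n(\ell_\Gamma(n)-5)}\le e^2|G_{\Gamma\setminus\{n\}}(n)|\le e^{n(\ell_\Gamma(n)+2)}.$$

The coefficient bounds follow. They imply that $h_\Gamma$ is entire, because $\ell_\Gamma(n)\to\infty$. ∎

Below, $d\theta$ is the uniform probability measure on the unit sphere of $\mathbb R^d$, and

$$w(z):=\kappa\,\frac{z(z+1)\cdots(z+d)}{(z+d+1)^{d+4}},$$

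where $\kappa\in(0,1]$ depends only on $d$ and is fixed in the proof. Note that $0<w\le1$ on $(0,\infty)$.

**Lemma 15 (Test measures).** *Fix $j\in\{0,1\}$. For each finite $\Gamma\subset I_j$ there is a compactly supported signed measure $d\mu_\Gamma=\xi_\Gamma\,d\Pi$, with $|\xi_\Gamma|\le1$, such that the following hold.*

*(a) $\mu_\Gamma(\mathbb R^d)=0$, and for every homogeneous polynomial $p$ of degree $n\ge1$,*

$$\int p\,d\mu_\Gamma=w(n)\,G_\Gamma(n)\int p(\theta)\,\theta_1^j\,d\theta.$$

*(b) There is a bounded Lipschitz function $\psi$, depending only on $d$ and $j$, with $|\int\psi\,d\mu_\Gamma|\ge1$ for all $\Gamma$.*

*(c) If the indicator functions of $\Gamma_N$ converge pointwise, then $\xi_{\Gamma_N}$ converges pointwise on $\mathbb R^d\setminus\{0\}$.*

**Proof.** Let $F=wG_\Gamma$ and $T=\sum_\Gamma2/\lambda$. Then $e^{-Tz}F(z)$ is a real rational function that is $O(|z|^{-3})$ at infinity. It has no poles in $\operatorname{Re}z>-d-1$, because the zeros of $w$ cancel those poles of $G_\Gamma$. Hence

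$$\chi_\Gamma(t):=\frac1{2\pi i}\int_{\operatorname{Re}z=u}F(z)\,t^{-z}\,dz\qquad(t>0)$$

is real and independent of $u>-d-1$. Letting $u\to\infty$ shows that it vanishes for $t>e^T$.

On the line $u=1$, Lemma 13(a) and (5) give $|G_\Gamma(z)|\le e^4|z|$. On the line $u=-d-\frac12$, Lemma 13(b) gives $|G_\Gamma(z)|=1/|G_\Gamma(-z)|\le e^{5(d+1/2)}$. Using the first line for $t\ge1$ and the second for $t\le1$, we obtain

$$|\chi_\Gamma(t)|\le C\kappa\min(t^d,t^{-1}),\tag{15}$$

uniformly in $\Gamma$. Fourier inversion in the variable $\log t$ now yields

$$\int_0^\infty t^u\chi_\Gamma(t)\,\frac{dt}t=F(u)\qquad(u\ge0).\tag{16}$$

In polar coordinates $x=t\theta$, define $d\mu_\Gamma=\theta_1^j\,\chi_\Gamma(t)\,d\theta\,dt/t$. The measure $d\Pi$ is a constant multiple of $t^d(1+t^2)^{-(d+1)/2}\,d\theta\,dt/t$. So by (15), we can fix $\kappa$ such that $|\xi_\Gamma|\le1$ for all $\Gamma$.

(a) This follows from (16) and $w(0)=0$.

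(b) By (16) and Lemma 13(b),

$$\Big|\int_0^\infty\sqrt t\,\chi_\Gamma(t)\,\frac{dt}t\Big|\ge e^{-5/2}w(1/2)>0.$$

Replace $\sqrt t$ by $\psi_0(t)=\min(Kt,\sqrt t,K)$. By (15), for $K$ large enough in terms of $d$, this changes the integral by at most half of the lower bound, for every $\Gamma$. The function $\psi_0(|x|)(x_1/|x|)^j$, extended by $0$ at the origin, is bounded and Lipschitz. Its $\mu_\Gamma$-integral is $d^{-j}\int\psi_0\chi_\Gamma\,dt/t$. A suitable multiple of it serves as $\psi$.

(c) The factors of the product are $1+O(|z|^3/\lambda^3)$, so $G_{\Gamma_N}$ converges pointwise on the imaginary axis, where it has modulus one. Apply dominated convergence to the definition of $\chi_{\Gamma_N}$ with $u=0$. ∎
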